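# The minimax limit of threshold calibration for biased positive-unlabeled data with Gaussian features

Claude

*Autonomous unpublished manuscript*

## Abstract

Teisseyre et al. (2025) learn from biased positive-unlabeled (PU) data by fitting a classifier to the observed labels and choosing its threshold by mutual information. We determine how far any learner can improve on the worst-case balanced accuracy of this approach. We assume Gaussian features, a posterior that increases along one direction, and a propensity score that is a function of the posterior. The dimension $d$ and sample size $n$ grow with $d\ll n\le e^{o(d)}$, and the observed label has correlation at least $\sqrt{\delta d/n}$ with the true index. The minimax regret then converges to $\max\{\frac14,\frac1\pi\arctan\delta^{-1/2}\}$, so it stops improving at $\delta=1$. Least squares with a median threshold attains this limit. The mutual information threshold is asymptotically the median of the unlabeled scores. With a least-squares score, it is within $p_0/4$ of the limit when at most a fraction $p_0$ of examples is labeled. For unlimited data, we also compute the exact minimax regret given bounds on the class prior or the label frequency.

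## 1 INTRODUCTION

In positive-unlabeled (PU) learning, some positive examples are labeled and all other examples are not. The labeled ones are often atypical: a severe case of a disease is more likely to be recorded than a mild one. A learner that does not know the labeling mechanism must then both rank the examples and decide where to cut the ranking.

Teisseyre et al. (2025) address both tasks under their Function of Posterior (FOP) assumption. They show that, for elliptical features, a linear classifier fitted to the observed labels is parallel to the Bayes classifier. They then place the cut by maximizing an estimate of mutual information. Their method, NTC-τMI, achieves good balanced accuracy in experiments, but its threshold has no guarantee. The posterior is in general not identifiable (Gerych et al., 2022), so some loss is to be expected. It was not known how large this loss is, or whether a more elaborate learner could reduce it.

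We make three contributions. All concern balanced accuracy, Gaussian features and a posterior that increases along one direction. First, we prove a sharp lower bound against all learners in the regime $d\to\infty$, $d\ll n\le e^{o(d)}$. For every family of such posteriors, least squares followed by a *fixed quantile* threshold is asymptotically minimax. Second, we solve the unrestricted case. The optimal quantile is the median, and the minimax regret is $\max\{\theta,45^\circ\}/180^\circ$, where $\theta$ is the worst-case angular error of least squares. Consequently, NTC-τMI with squared loss is nearly minimax when labels are scarce. Third, we compute the value of side information when data are unlimited. Knowing that at least 10% of positives are labeled lowers the regret only from $1/4$ to $9/38$. Knowing the class prior lowers it to at most $1/8$.

## 2 PRELIMINARIES

An example has features $X\in\mathbb R^d$, a class $Y\in\{0,1\}$ and an observed label $S\le Y$. The learner receives $n$ independent copies of $(X,S)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A *link* is a continuous, strictly increasing function $f:\mathbb R\to(0,1)$.

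**Assumption 2.1 (Gaussian FOP model).** $X$ is a nondegenerate Gaussian vector. For some affine function $T$ of $X$ with $T\sim N(0,1)$, some link $f$ and some measurable $e:\mathbb R\to[0,1]$,
$$P(Y{=}1|X)=f(T),\qquad P(S{=}1|X,Y{=}1)=e(T).$$

Since $f$ is invertible, the second equation is the FOP assumption. A strictly increasing propensity score $e$ also satisfies the stronger Probabilistic Gap (PG; He et al., 2018) and Invariance of Order (IOO; Kato et al., 2019) assumptions.

The class prior is $\pi_f=\mathbb Ef(T)$, the labeled fraction is $p=P(S{=}1)$, and the label frequency is $p/\pi_f$. We measure the signal by $\kappa=\mathrm{Corr}(S,T)$. When $p$ is small, $n\kappa^2$ is about the number of labels times $\mathbb E[T|S{=}1]^2$. A *non-traditional classifier* (NTC) is a model fitted to predict $S$. The *least-squares NTC* is the linear regression of $S$ on $X$ with an intercept.

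A classifier $\hat y:\mathbb R^d\to[0,1]$ gives the probability of predicting positive. Its balanced accuracy is $(1+J(\hat y))/2$, where
$$J(\hat y)=\mathbb E[\hat y|Y{=}1]-\mathbb E[\hat y|Y{=}0]=\frac{\mathrm{Cov}(f(T),\hat y(X))}{\pi_f(1-\pi_f)}$$
is the Youden index. Its *regret* is $(J_f^*-J(\hat y))/2$, where $J_f^*=\max_{\hat y}J(\hat y)$. If $\hat y$ predicts negative with probability $q$, then
$$J(\hat y)\le\min\Big\{\frac{q}{1-\pi_f},\ \frac{1-q}{\pi_f}\Big\}.\tag{1}$$

Let $Z$ be a standardized linear score with correlation $\rho\in[0,1]$ to $T$, and let $f_\rho(z)=\mathbb E[f(T)|Z{=}z]$. Thresholding $Z$ at its $q$-quantile has Youden index
$$J_f(\rho,q)=\frac1{\pi_f(1-\pi_f)}\int_q^1\big(f_\rho(\Phi^{-1}(u))-\pi_f\big)\,du.\tag{2}$$
By the Neyman–Pearson lemma, $J_f^*=\max_qJ_f(1,q)$.

## 3 MINIMAX THRESHOLD CALIBRATION

We first identify the threshold that NTC-τMI computes. We then show that thresholds of this kind are minimax. All proofs are in the appendices.

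### 3.1 The Mutual Information Threshold Is a Median

NTC-τMI maximizes a $k$-nearest-neighbor estimate of the mutual information between the $N$ unlabeled scores and their thresholded values. It searches a *viable range* of thresholds, recalled in Appendix A. A thresholded score is a function of the score, so the true mutual information is the entropy of the split, which favors equal parts (Ver Steeg et al., 2014). The following bound makes this quantitative for every input.

**Proposition 3.1.** *Suppose that a threshold in the viable range has a fraction $\gamma$ of the $N$ unlabeled scores below it. Then*
$$\Big|\gamma-\frac12\Big|\le\sqrt{\frac{k\log(1+N/(2k))+2}{N}}.$$

For $k=o(N)$, the rule is therefore asymptotically the unlabeled median, however well separated the classes are.

### 3.2 A Fixed Quantile Is Minimax

For a nonempty family $\mathcal F$ of links, define
$$v(\mathcal F,\rho)=\frac12\min_{q\in[0,1]}\ \sup_{f\in\mathcal F}\ \big[J_f^*-J_f(\rho,q)\big].\tag{3}$$
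The supremum is lower semicontinuous in $q$ and largest at the endpoints. Hence there is a minimizer $q^*\in(0,1)$.

**Theorem 3.2.** *Fix $\mathcal F$ and $\delta>0$, and let $\rho=\sqrt{\delta/(1+\delta)}$. Suppose that:*

*(1) $d\to\infty$, $n/d\to\infty$ and $(\log n)/d\to0$.*

*(2) $\mathcal P$ is the set of Gaussian FOP models with $f\in\mathcal F$ and $\kappa\ge\sqrt{\delta d/n}$.*

*Then, with the infimum taken over all randomized learners,*
$$\inf_{\text{learners}}\ \sup_{\mathcal P}\ \mathbb E[\text{regret}]\longrightarrow v(\mathcal F,\rho).$$
*The least-squares NTC, thresholded at the empirical $q^*$-quantile of all $n$ scores, attains the limit. The lower bound already holds for models with $X\sim N(0,I)$, strictly increasing propensity score and $p\to0$.*

The limit is thus the same under FOP, IOO and PG. In the worst case, nothing is gained from nonlinear decision boundaries or from using the labels to choose the quantile. Assumption (2) requires positive correlation. This sign is automatic under IOO and PG, but it is a restriction under FOP.

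The lower bound has three steps. We give two different posteriors the same observable distribution. We bound the information that the sample carries about the direction. Finally, spherical rearrangement shows that any one classifier can beat (2) for only an exponentially small set of directions.

### 3.3 The Median and the 45° Transition

The median keeps half of the optimal Youden index even when the direction is far from correct.

**Lemma 3.3.** *For every link $f$ and every $\theta\in[0,\pi/2]$,*
$$J_f(\cos\theta,\tfrac12)\ge\min\Big\{\frac12,\ 1-\frac{2\theta}{\pi}\Big\}\,J_f^*.$$

**Theorem 3.4.** *In Theorem 3.2, let $\mathcal F$ contain all logistic links $t\mapsto1/(1+e^{-K(t-s)})$ with $K>0$ and $s\in\mathbb R$. Then $q^*=1/2$ is optimal, and the limiting minimax regret is*
$$v=\max\Big\{\frac14,\ \frac1\pi\arctan\frac1{\sqrt\delta}\Big\}.$$
*The limit is unchanged if $\mathcal P$ is restricted to $p\le p_0$ for a fixed $p_0\in(0,1)$. On that class, NTC-τMI with squared loss and $k=o(n)$ has worst-case expected regret at most $v+p_0/4+o(1)$.*

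For $\delta<1$, the unknown direction determines the regret. For $\delta\ge1$, the unknown threshold does, and further data no longer help. In both regimes, no learner can improve the limiting worst-case regret of this version of NTC-τMI by more than $p_0/4$.

### 3.4 The Value of Side Information

For $a\in[0,1]$ and $V\in(0,1]$, let
$$Q_V(a)=\max_{V\le j\le1}(1-aj)\Big(1-\frac Vj\Big)=\begin{cases}(1-a)(1-V)&a\le V,\\ (1-\sqrt{aV})^2&a\ge V.\end{cases}$$
This function is continuous and decreases strictly from $1$ to $0$ in $V$. As a maximum of affine functions of $a$, it is convex in $a$. Let $V(a,b)$ be the unique solution of $Q_V(a)+Q_V(1-b)=1$.

**Theorem 3.5.** *Consider Gaussian FOP models with $\kappa>0$, and learners that know the distribution of $(X,S)$.*

*(1) If $\pi_f\in[a,b]$, where $0<a\le b<1$, the minimax regret is $V(a,b)/2$.*

*(2) If instead the label frequency is at least $c\in(0,1)$, the minimax regret is*
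$$\frac{V(c,1)}2=\begin{cases}\dfrac{1-c}{4-2c}&c\le\dfrac{3-\sqrt5}2,\\[2mm]\dfrac1{2(1+\sqrt c)^2}&\text{otherwise.}\end{cases}$$
*Both lower bounds hold with strictly increasing propensity scores.*

By convexity of $Q_V$, an exactly known prior gives a minimax regret between $(3-2\sqrt2)/2\approx0.086$ and $1/8$. In contrast, no lower bound $c<1$ on the label frequency brings the regret down to $1/8$.

## 4 RELATED WORK

Earlier theory for biased PU learning falls into two groups. The first assumes enough knowledge for the regret to vanish. Coudray et al. (2023) obtain nearly matching minimax rates when the propensity score is bounded below and known on the labeled examples. Kato et al. (2019) set the threshold from the class prior.

The second group studies what fails without such knowledge. Gerych et al. (2022) study when the propensity score is identifiable. Furmańczyk et al. (2023) observe that a logistic posterior and a logistic propensity score can be interchanged, and we reuse this exchange. Mansouri and Ben-David (2025) prove a lower bound for an unknown prior using two complementary priors. Our floor of $1/4$ is a two-point argument of that kind. To our knowledge, the sharp limits in Theorems 3.2, 3.4 and 3.5 are new.

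The closest work is Teisseyre et al. (2025). Their direction theorem, which builds on Li and Duan (1989), covers more feature distributions and losses than ours. It concerns the population risk and does not address the threshold. Proposition 3.1 is a finite-sample instance of the observation of Ver Steeg et al. (2014), who regard equal splits as a defect of information-based clustering. Theorem 3.4 shows that here they are the best protection against the worst case.

Finally, several tools are borrowed. The factor $1/2$ at $\theta=0$ is the concavity argument used for pricing by Dhangwatnotai et al. (2015). The integral in the proof of Lemma 3.3 is the $T$-function of Owen (1956). The correlation $\sqrt{\delta/(1+\delta)}$ is familiar from Gaussian mean estimation, and our change of measure is standard in converses for channel coding (Polyanskiy et al., 2010).

## 5 COMPARISON WITH PUBLISHED EXPERIMENTS

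We ran no new experiments, but Proposition 3.1 can be checked against published ones. Suppose that the propensity score is the constant $0.1$ and all positives score above the unlabeled median. The balanced accuracy is then $\frac12+\frac{1-0.1\pi_f}{4(1-\pi_f)}$, which depends only on the prior. The table lists every dataset in Table 17 of Teisseyre et al. (2025) on which the best threshold achieves more than $0.9$.

| Dataset | Prior | Our formula | Reported for τMI | Reported best threshold |
|---|---|---|---|---|
| Banknote | 0.44 | 0.927 | 0.927 | 0.982 |
| Breast-w | 0.34 | 0.866 | 0.863 | 0.955 |
| Segment | 0.14 | 0.787 | 0.792 | 0.978 |
| Isolet | 0.04 | 0.759 | 0.760 | 0.918 |

## 6 CONCLUSION

In high-dimensional Gaussian FOP models with $d\ll n\le e^{o(d)}$ and positively correlated labels, a least-squares NTC cut at its median is asymptotically minimax for balanced accuracy. With squared loss and scarce labels, NTC-τMI nearly implements this rule. These are worst-case statements, and other thresholds can do much better on particular datasets. We have not determined the limit for other elliptical distributions or for bounded $n/d$. We also leave open whether the logistic NTC attains it.

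# Supplementary Materials

## A Proof of Proposition 3.1

Let $\psi$ be the digamma function. By Appendix C of Teisseyre et al. (2025), the viable range consists of the splits with
$$-\gamma\psi(\gamma N)-(1-\gamma)\psi((1-\gamma)N)\ \ge\ -\psi(N/2)-\tfrac{2k}N\big[\psi(N/2+k)-\psi(k)\big].$$
Use $\log x-1/x\le\psi(x)\le\log x$, and let $H$ be the binary entropy in nats. The left side is at most $H(\gamma)-\log N+2/N$. The right side is at least $\log2-\log N-\frac{2k}N\log(1+\frac N{2k})-2/N$. Pinsker's inequality, $\log2-H(\gamma)\ge2(\gamma-\frac12)^2$, gives the claim. □

## B Proof of Lemma 3.3 and Properties of $J_f$

Put $C(s,\rho,z)=\mathrm{Cov}(1\{T>s\},1\{Z>z\})$ and $D(s)=\Phi(s)(1-\Phi(s))$. Let $m_f$ be the measure $df/(\pi_f(1-\pi_f))$. We have $f(T)=f(-\infty)+\int1\{T>s\}\,df(s)$, and $\mathrm{Cov}(1\{T>s\},\hat y)\le D(s)$ for every classifier. Hence
$$J_f(\rho,q)=\int C(s,\rho,\Phi^{-1}(q))\,m_f(ds),\qquad J_f^*\le\int D\,dm_f.\tag{4}$$
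By the identity of Plackett (1954), $\partial_\rho C$ is the bivariate normal density:
$$\partial_\rho C(s,\rho,z)=\frac{\varphi(s)}{\sqrt{1-\rho^2}}\ \varphi\Big(\frac{z-\rho s}{\sqrt{1-\rho^2}}\Big).\tag{5}$$

*Proof of Lemma 3.3.* Integrating (5) with $\rho=\sin\omega$ gives
$$C(s,\cos\theta,0)=\frac1{2\pi}\int_0^{\pi/2-\theta}\exp\Big(-\frac{s^2}{2\cos^2\omega}\Big)\,d\omega.\tag{6}$$
At $\theta=\pi/4$ we have $P(Z>0|T)=\Phi(T)$, so (6) equals $\int_{\Phi(s)}^1(u-\frac12)\,du=D(s)/2$. The integrand in (6) is positive and nonincreasing in $\omega$. Thus (6) is at least $D(s)/2$ for $\theta\le\pi/4$. For $\theta\ge\pi/4$, it is at least $\frac{\pi/2-\theta}{\pi/4}\cdot\frac{D(s)}2=(1-\frac{2\theta}\pi)D(s)$. Now apply (4). □

**Lemma B.1.**

*(i) $J_f(\rho,\cdot)$ is continuous and concave, and vanishes at $0$ and $1$. In particular, $J_f(\rho,q')\ge\min\{\frac{q'}q,\frac{1-q'}{1-q}\}\,J_f(\rho,q)$.*

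*(ii) $J_f(\rho,q)$ is nondecreasing in $\rho$. For fixed $f$, it is continuous in $\rho$, uniformly in $q$.*

*(iii) For fixed $q\in(0,1)$, it is continuous in $\rho\in(0,1]$, uniformly in $f$.*

*Proof.* Part (i) follows from (2), since $f_\rho$ is nondecreasing. Part (ii) follows from (4), (5) and the $L^1$-continuity of $\rho\mapsto f_\rho$.

For (iii), fix $z$ and $\rho_0>0$, and let $\rho\ge\rho_0$. The last factor in (5) is at most $\varphi(z-\rho s)=O(1/(1+|s|))$. By Mills' ratio, $\varphi(s)/(1+|s|)=O(D(s))$. So $\partial_\rho C=O(D(s)/\sqrt{1-\rho^2})$, with a constant depending only on $z$ and $\rho_0$. Finally, $\int D\,dm_f=2J_f(1/\sqrt2,1/2)\le2$ for every $f$. □

## C Proof of the Lower Bound in Theorem 3.2

Let $X\sim N(0,I)$ and $T=\beta^\top X$, with $\beta$ on the unit sphere. Write $J_{f,\beta}(\hat y)$ for the Youden index and $|E|$ for the normalized measure of a set $E$ of directions.

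### C.1 Two posteriors with the same observable distribution

Fix $\varepsilon>0$. Put $v=v(\mathcal F,\rho)$ and $g_f(q)=J_f^*-J_f(\rho,q)$. The sets $\{q:g_f(q)\le2v-\varepsilon\}$, for $f\in\mathcal F$, are compact intervals with empty intersection. By Helly's theorem on the line, there are $f_1,f_2\in\mathcal F$, possibly equal, with
$$\max\{g_{f_1}(q),g_{f_2}(q)\}>2v-\varepsilon\quad\text{for all }q.\tag{7}$$
By Lemma B.1(ii), choose $r\in(\rho,1)$ such that $J_{f_i}(r,q)\le J_{f_i}(\rho,q)+\varepsilon$ for all $q$ and $i=1,2$. Then choose $\delta<\delta'<\delta''<r^2/(1-r^2)$. Define
$$\mu^2=\tfrac12\log\frac nd,\qquad \eta=\frac{\delta'd}{n\mu^2},\qquad L(t)=e^{\mu t-\mu^2/2},\qquad \ell=f_1(\infty)f_2(\infty).$$
Assumption (1) gives $\mu\to\infty$, $\eta e^{\mu^2}\to0$, $n\eta\to\infty$ and $n\eta=o(d)$.

Let $e_0=\eta L/(\ell+\eta L)$. Model 1 has link $f_1$ and propensity score $e_0f_2$. Model 2 has link $f_2$ and propensity score $e_0f_1$. Both propensity scores are strictly increasing. In both models,
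$$P(S{=}1|T{=}t)=\eta L(t)w(t),\qquad w=\frac{f_1f_2}{\ell+\eta L}\le1.$$
Denote the common law of the sample by $P_\beta$.

Let $G\sim N(0,1)$. Since $\mathbb E\,\eta L(\mu+G)=\eta e^{\mu^2}\to0$, we have $w(\mu+G)\to1$ in probability. Therefore
$$p=\eta\,\mathbb Ew(\mu+G)\sim\eta,\qquad \mathbb E[ST]=\eta\,\mathbb E[(\mu+G)w(\mu+G)]\sim\eta\mu.$$
Hence $\kappa\sim\sqrt{\delta'd/n}$, and both models belong to $\mathcal P$ for large $d$.

### C.2 Information about the direction

**Lemma C.1.** *There is a law $P_0$, not depending on $\beta$, such that under $P_\beta$,*
$$\log\frac{dP_\beta}{dP_0}\le\frac d2\log(1+\delta')+o_P(d).$$

*Proof.* Put $\nu=\mu^2/d$. Under $P_0$, draw $\xi\sim N(0,\nu I)$ and independent labels $S_i\sim\mathrm{Bernoulli}(\eta)$. Given these, draw $X_i\sim N(S_i\xi,I)$ independently. Let $M=\sum S_i$ and $W=\sum S_iX_i$.

Take densities with respect to standard Gaussian measure on the features and counting measure on the labels. Integrating out $\xi$, the density of $P_0$ is
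$$\eta^M(1-\eta)^{n-M}(1+M\nu)^{-d/2}\exp\Big(\frac{\nu\|W\|^2}{2(1+M\nu)}\Big).$$
The density of $P_\beta$ is at most $\eta^M\exp(\mu\beta^\top W-M\mu^2/2)$. So
$$\log\frac{dP_\beta}{dP_0}\le\mu\beta^\top W-\frac{M\mu^2}2-\frac{\nu\|W\|^2}{2(1+M\nu)}+\frac d2\log(1+M\nu)-n\log(1-\eta).\tag{8}$$

Under $P_\beta$, the count $M$ is binomial with mean $np\sim n\eta\to\infty$. Thus $M\mu^2=\delta'd+o_P(d)$ and $M\nu=\delta'+o_P(1)$. Given $S=1$, the density of $T$ is at most $(\eta/p)\varphi(t-\mu)$, so $\mathbb E[\,|T-\mu|\mid S{=}1]=O(1)$. It follows that $\mu\beta^\top W=\delta'd+o_P(d)$.

Given $M$, the component of $W$ orthogonal to $\beta$ is $N(0,MI_{d-1})$. Hence
$$\nu\|W\|^2=(\mu\beta^\top W)^2/d+M\nu\,\chi^2_{d-1}=\delta'(1+\delta')d+o_P(d).$$
The first three terms of (8) therefore sum to $o_P(d)$. The last term is $O(n\eta)=o(d)$. □

### C.3 A classifier is good for few directions

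We use the following inequality of Baernstein and Taylor (1976). Let $u_1,u_2\ge0$ be integrable functions on the sphere, and let $K$ be bounded and nondecreasing on $[-1,1]$. Then $\iint u_1(x)u_2(y)K(x^\top y)\,dx\,dy$ does not decrease when each $u_i$ is replaced by the nondecreasing function of the first coordinate that has the same distribution.

**Lemma C.2.** *Fix a link $f$, $r\in(0,1)$ and $\varepsilon>0$. For all large $d$ and every classifier $\hat y$, with $q=1-\mathbb E\hat y(X)$, the set*
$$E=\{\beta:J_{f,\beta}(\hat y)>J_f(r,q)+\varepsilon\}$$
*satisfies $|E|\le(2/\varepsilon)(1-r^2)^{(d-1)/2}$.*

*Proof.* Rearrange $\hat y$ on each sphere centered at the origin. This gives a classifier $\hat y^*$ with the same mean that depends only on $x_1$ and $\|x_\perp\|$, where $x=(x_1,x_\perp)$. Let $E^*$ be the cap of measure $|E|$ around the first coordinate vector. Apply the inequality at radius $R$ with $K(t)=f(Rt)$, and integrate over $R$:
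$$\int_EJ_{f,\beta}(\hat y)\,d\beta\le\int_{E^*}J_{f,\beta}(\hat y^*)\,d\beta.\tag{9}$$

Let $G$ and $R'$ be the first coordinate and the norm of an independent $N(0,I_{d-1})$ vector. Jointly with $(X_1,\|X_\perp\|)$, the variable $\beta^\top X$ has the law of
$$\beta_1X_1+\sqrt{1-\beta_1^2}\ G\,\|X_\perp\|/R'.$$
The ratio $\|X_\perp\|/R'$ tends to $1$ in probability, and $f$ is bounded and uniformly continuous. So, uniformly in $\hat y$ and $\beta$,
$$\mathbb E[\hat y^*(X)f(\beta^\top X)]=\mathbb E[\hat y^*(X)f_{|\beta_1|}(\pm X_1)]+o(1),$$
where the sign is that of $\beta_1$. The Neyman–Pearson lemma gives $J_{f,\beta}(\hat y^*)\le J_f(|\beta_1|,q)+o(1)$.

For large $d$, the right integrand in (9) is thus at most $J_f(r,q)+\varepsilon/2$ where $|\beta_1|\le r$. It is at most $1$ elsewhere. Hence
$$\tfrac\varepsilon2|E|\le|\{\beta:|\beta_1|>r\}|\le(1-r^2)^{(d-1)/2}.$$
The last step holds because each of the two caps is a convex surface enclosed by a hemisphere of radius $\sqrt{1-r^2}$ with the same base. □

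### C.4 Combining the bounds

Draw $\beta$ uniformly, and let $\hat y$ be the output of any learner. Put $\hat q=1-\mathbb E_X\hat y(X)$. Let $E_i$ be the set of Lemma C.2 for $f_i$ and $\hat y$. It depends only on the sample and the learner's randomness. Splitting on the likelihood ratio gives
$$P(\beta\in E_i)\le P\Big(\frac{dP_\beta}{dP_0}>(1+\delta'')^{d/2}\Big)+(1+\delta'')^{d/2}\,\mathbb E_{P_0}|E_i|.$$
The first term tends to zero by Lemma C.1. The second does so by Lemma C.2, since $(1+\delta'')(1-r^2)<1$.

Twice the expected regret in model $i$ is therefore at least $\mathbb Eg_{f_i}(\hat q)-2\varepsilon-o(1)$. By convexity, $\mathbb Eg_{f_i}(\hat q)\ge g_{f_i}(\mathbb E\hat q)$. The law of $\hat q$ is the same in both models. By (7), one of them has expected regret at least $v-3\varepsilon/2-o(1)$, on average over $\beta$. Let $\varepsilon\to0$. □

## D Proof of the Upper Bound in Theorem 3.2

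Take any sequence of models in $\mathcal P$. Least squares is affine equivariant, so assume $X\sim N(0,I)$ and $T=X_1$. Let $\hat\beta=(\hat\beta_1,\hat\beta_\perp)$ be the fitted slope.

**The signal.** Let $A$ be the rarer of the events $\{S{=}0\}$ and $\{S{=}1\}$, and let $\bar p=P(A)$. Since $\mathbb Ee^{T^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E[T^21_A]\le4\bar p\log(\sqrt2/\bar p)$. By Cauchy–Schwarz,
$$\delta d/n\le\kappa^2\le8\bar p\log(\sqrt2/\bar p).$$
As $\log n=o(d)$, this forces $n\bar p\to\infty$, and so $\log(1/\bar p)=o(d)$. Thus $\mathbb E[(S-p)^2T^2]=o(\bar pd)$, whereas $\mathrm{Cov}(S,T)^2\ge\delta\bar pd/(2n)$. By Chebyshev's inequality, the sample covariance of $S$ and $T$ is $(1+o_P(1))\kappa\sqrt{p(1-p)}$. Likewise, the sample variance of $S$ is $(1+o_P(1))p(1-p)$.

**The noise.** Let $\mathbf s,\mathbf t\in\mathbb R^n$ be the centered samples of $S$ and $T$. Let $\mathbf G$ be the matrix of the other $d-1$ features, which is independent of them. Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and $\mathbf t$. Then $\Pi\mathbf G\hat\beta_\perp$ is the projection of $\Pi\mathbf s$ onto a uniformly random $(d-1)$-dimensional subspace of an $(n-2)$-dimensional space. Its squared norm is at most $(1+o_P(1))\|\mathbf s\|^2d/n$. Since $d=o(n)$, the least singular value of $\Pi\mathbf G$ is $(1+o_P(1))\sqrt n$. Hence
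$$\|\hat\beta_\perp\|^2\le(1+o_P(1))\,p(1-p)\,d/n.$$

Moreover, $\hat\beta_1=(\mathbf t^\top\mathbf s-\mathbf t^\top\mathbf G\hat\beta_\perp)/\|\mathbf t\|^2$. Given $\mathbf s$ and $\mathbf t$, the vector $\mathbf t^\top\mathbf G$ is independent of $\Pi\mathbf G$. So the second term contributes $O_P(\|\hat\beta_\perp\|/\sqrt n)$. We obtain $\hat\beta_1/\|\hat\beta_\perp\|\ge\sqrt\delta-o_P(1)$, that is,
$$\hat\rho:=\hat\beta_1/\|\hat\beta\|\ge\rho-o_P(1).\tag{10}$$

**The threshold.** Halfspaces have VC dimension $d+1=o(n)$, so their empirical and true probabilities differ uniformly by $o_P(1)$. The fitted threshold therefore lies at a population quantile $\hat q=q^*+o_P(1)$. By (10) and Lemma B.1, its Youden index is at least $J_f(\rho,q^*)-o_P(1)$, uniformly in $f$. Regret is bounded, so its expectation is at most $v(\mathcal F,\rho)+o(1)$. □

## E Proof of Theorem 3.4

Let $\theta=\arccos\rho=\arctan\delta^{-1/2}$ and $\lambda=\min\{\frac12,1-\frac{2\theta}\pi\}$. By Lemma 3.3 and $J_f^*\le1$, the choice $q=1/2$ in (3) gives at most $(1-\lambda)/2=\max\{\frac14,\frac\theta\pi\}$.

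For the converse, logistic links converge in $L^1$ to the steps $1\{t>s\}$ as $K\to\infty$. Youden indices then converge uniformly over classifiers. So we may use steps, for which $J^*=1$.

- For the steps at $s>0$ and $-s$, inequality (1) bounds the two Youden indices by $q/\Phi(s)$ and $(1-q)/\Phi(s)$. Letting $s\to\infty$ gives $v\ge1/4$.
- For the step at $0$, the function (2) is concave and symmetric about $q=1/2$. By (6), its maximum is $4C(0,\cos\theta,0)=1-2\theta/\pi$. Hence $v\ge\theta/\pi$.

The models of Appendix C have $p\to0$, so the restriction $p\le p_0$ does not change the limit.

Now let $p\le p_0$ and use the τMI threshold. Almost surely at most $d=o(n)$ points lie on any hyperplane, so ties are negligible. By Proposition 3.1, the fraction of all scores below the threshold is within $p_0/2+o_P(1)$ of $1/2$. By the VC bound, so is its population quantile. Then (10), Lemma B.1 and Lemma 3.3 give a Youden index of at least $(1-p_0)\lambda J_f^*-o_P(1)$. The expected regret is at most $v+p_0\lambda/2+o(1)\le v+p_0/4+o(1)$. □

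## F Proof of Theorem 3.5

**Upper bounds.** Since $\kappa>0$, population least squares recovers $T$. Let $0\le a\le b\le1$. We claim that
$$Q_V(a)\le q\le1-Q_V(1-b)\ \text{ and }\ \pi_f\in[a,b]\quad\Longrightarrow\quad J_f^*-J_f(1,q)\le V.\tag{11}$$
Let $j=J_f^*=J_f(1,x)$. We may assume $j>V$. By (1), $(1-b)j\le x\le1-aj$. If $q\le x$, then $q\ge Q_V(a)\ge x(1-V/j)$, and concavity gives $J_f(1,q)\ge jq/x\ge j-V$. The case $q\ge x$ is symmetric. This proves (11), and with it the upper bound in part (1).

For part (2), let $V=V(c,1)$. Its defining equation is $Q_V(c)=V$, which gives the stated formula and $V\ge1/4$. The learner knows that $p\le\pi_f\le\min\{1,p/c\}$. If $p\ge c$, apply (11) with $[a,b]=[c,1]$.

If $p<c$, the point $(p,1-p/c)$ is a convex combination of $(c,0)$ and $(0,1)$. We have
$$Q_V(c)+Q_V(0)=1,\qquad Q_V(0)+Q_V(1)=2-2\sqrt V\le1.$$
By convexity, $Q_V(p)+Q_V(1-p/c)\le1$. So some $q$ satisfies the condition in (11) with $[a,b]=[p,p/c]$.

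**Lower bounds.** Let $V=V(a,b)$ and $q_0=Q_V(a)=1-Q_V(1-b)$. Let $j_1$ and $j_2$ attain the maxima defining $Q_V(a)$ and $Q_V(1-b)$. Put $x_1=1-aj_1$ and $x_2=(1-b)j_2$. As functions of $u=\Phi(t)$, define
$$f_1=\begin{cases}a(1-j_1)/x_1&u\le x_1,\\1&u>x_1,\end{cases}\qquad f_2=\begin{cases}0&u\le x_2,\\b/(1-x_2)&u>x_2.\end{cases}$$
Their means are $a$ and $b$. Each $J_{f_i}(1,\cdot)$ is piecewise linear with a single peak, of height $j_i$ at $x_i$. If a classifier predicts negative with probability $q$, twice its regret under $f_1$ and $f_2$ is therefore at least
$$j_1\Big(1-\frac q{x_1}\Big)\qquad\text{and}\qquad j_2\Big(1-\frac{1-q}{1-x_2}\Big),$$
respectively. Both expressions are affine in $q$ and equal $V$ at $q_0$. The first decreases and the second increases.

Replace each $f_i$ by its Gaussian smoothing $(f_i)_r$, with $r$ close to $1$. This gives links with the same means and changes all Youden indices by an arbitrarily small amount. Use each link as the propensity score for the other. The two models then have the same law of $(X,S)$, with $\kappa>0$. Any learner has the same $\mathbb Eq$ in both, so one of its two expected regrets is at least $V/2$, up to the smoothing error. This proves part (1).

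Finally, Chebyshev's association inequality gives $\mathbb E[f_1f_2]\ge ab$. The two label frequencies are thus at least $b$ and $a$, respectively. Taking $a=c$ and $b\uparrow1$ proves part (2). □
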